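# Falling back to chance: learning curves of nearest neighbour anomaly detectors on density-free data

Claude

*Autonomous unpublished manuscript*

**Abstract** Nearest neighbour anomaly detectors often do better with a small training sample than with a large one. We prove that on a broad class of data they eventually lose all of their accuracy. The class contains every infinite-dimensional Gaussian distribution on a separable Banach space. It also contains every non-uniform stationary Markov source of tokens with positive transition probabilities, under the longest-match distance. On such data the expected AUC of 1NN, of its fixed-size ensembles, and of kNN with $k=o(n)$ tends to $1/2$, whichever part of the distribution is labelled anomalous. For a bounded signal with density bounded above and below, accompanied by independent Gaussian noise features, we find the leading term of the decline and its constant.

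**Keywords** Learning curve · Anomaly detection · Nearest neighbour · Small ball probability · AUC

## 1 Introduction

A learning curve records how the accuracy of an algorithm changes with the size of its training set. Ting et al. (2017) called an algorithm *gravity-defiant* if its accuracy peaks at a finite size, and they showed experimentally that nearest neighbour anomaly detectors behave in this way. They closed with a question: do complex domains such as language restore the usual learning curve, or is there a level of complexity beyond which gravity-defiance always prevails?

Their tables contain a hint. The seven real datasets have 3, 6, 10, 34, 64, 561 and 5408 dimensions. The best subsample sizes found for their ensemble of 1NN detectors (aNNE) are 1000, 500, 200, 200, 200, 50 and 20. If the optimum were the number of instances needed to cover the data, one would expect the opposite trend.

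We answer the question by identifying a kind of complexity under which gravity-defiance is forced, whatever the anomalies are. The contributions are as follows.

1. We characterise the atomless distributions on which every detector that respects local sparsity falls to chance level (Theorem 1). We call them *density-free*. The two test classes need only be absolutely continuous with respect to the training distribution, which is automatic in unsupervised detection.
2. We show that infinite-dimensional Gaussian distributions, more general random series, and a class of token sources are density-free. So are their reweightings by weights locally bounded away from zero and infinity. On all of them, the AUC of 1NN, aNNE and kNN with $k=o(n)$ tends to $1/2$ (Theorem 2).
3. We determine the decline when independent Gaussian noise features, of arbitrary covariance, are added to the bounded-density model of Ting et al. As an explicit effective dimension $D$ grows,
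$$\mathrm{AUC}=\tfrac12+\frac{\Delta+o(1)}{\sqrt{2\pi D}},$$
where $\Delta$ is the contrast in smoothed log-density between normal instances and anomalies (Theorem 3). For power-law noise variances, $D$ grows like the logarithm of the sample size.

In addition, the failure cannot be repaired by a cleverer use of a few neighbours. For random series with almost everywhere continuous weights, every score computed from the relative positions of boundedly many neighbours also falls to chance (Theorem 4).

Section 2 reviews earlier work. Section 3 establishes the fall to chance, Sect. 4 analyses its rate, and Sect. 5 treats other detectors. A discussion and concluding remarks follow. The proofs are in the appendices.

## 2 Earlier accounts of sample size and dimension

Sugiyama and Borgwardt (2013) explained the success of small samples by their low chance of containing anomalies. Ting et al. (2017) added a geometric analysis in finite dimension. It gives upper and lower bounds on the AUC, but these bounds do not determine the curve or its limit. Aggarwal and Sathe (2015) argued that the effect disappears when $k$ is proportional to the data size. In finite dimension, neighbour scores have positive large-sample guarantees (Zhao and Saligrama 2009; Gu et al. 2019; Cai et al. 2023).

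Irrelevant features are known to harm distance-based detectors (Zimek et al. 2012). The closest result is that of Reiss et al. (2023). They score instances by the exact likelihood of an isotropic Gaussian, and show that the gap between true and false positive rates for shifted anomalies vanishes like the inverse square root of the dimension. There the distribution changes and no training sample is involved. In Theorem 2 the distribution is fixed, and the fall is caused by adding data. Theorem 3 treats the sampled detectors themselves, jointly in the sample size and the covariance.

Our tools have several sources. Delaigle and Hall (2010) showed that random functions generally have no density. Dereich (2003) and Dereich and Lifshits (2005) studied Gaussian balls with random centres, and the latter use the ratio of probabilities of shifted balls, as we do. Exponential tilting is the usual way to study nearest neighbour distances in random codebooks (Dembo and Kontoyiannis 2002). Biroli and Mézard (2024) link such distances to kernel estimates in high dimension. The splicing argument in Lemma 2 follows the method of essential values in ergodic theory (Schmidt 1977).

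## 3 Theoretical analysis

### 3.1 Preliminary

Let $(\mathcal M,m)$ be a complete separable metric space and $P$ a Borel probability measure without atoms. Write $F_x(r)=P(B(x,r))$ for the probability of a closed ball. Test instances are taken in the support of $P$, so $F_x(r)>0$ for $r>0$.

The training set consists of $n$ independent draws from $P$. Normal and anomalous test instances are independent of it and have distributions satisfying

$$P_N\ll P,\qquad P_A\ll P. \tag{1}$$

In unsupervised detection, $P=\alpha P_N+(1-\alpha)P_A$ with $0<\alpha<1$, so (1) holds however the labels are assigned. Condition (1) also permits clean training data, $P=P_N$, when $P_A\ll P_N$.

### 3.2 Definitions of detectors and AUC

A *detector* is a sequence of random score functions $q_n$, where high scores indicate anomalies. Scores are assumed universally measurable, jointly in all their arguments. Put

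$$K_n(x,x^*)=\Pr\{q_n(x)>q_n(x^*)\}+\tfrac12\Pr\{q_n(x)=q_n(x^*)\}.$$

The expected area under the ROC curve is

$$\mathrm{AUC}_n=\iint K_n(x,x^*)\,P_A(dx)\,P_N(dx^*).$$

A *neighbour detector* selects $t$ subsamples of size $\psi$, with indices chosen independently of the data. It finds the $k$ smallest distances from $x$ to each subsample, and combines these $tk$ numbers by a function that is non-decreasing in each. The function and the three parameters may depend on $n$. The detector is *local* if

$$(k+\log t)/\psi\to0 .$$

This covers the following detectors.

- 1NN, the distance to the nearest of $\psi\to\infty$ instances.
- aNNE, the average of a fixed number $t$ of such distances.
- kNN, the $k$th neighbour distance or the average of the first $k$, with $k=o(n)$. The choice $k=\lfloor\sqrt n\rfloor$ of Ting et al. is included.

### 3.3 Modelling the data through small balls

Say that $y$ is *sparser* than $x$ if

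$$\limsup_{r\to0}F_y(r)/F_x(r)<1 .$$

A detector is *faithful* if, whenever $y$ is sparser than $x$ and $x^*\notin\{x,y\}$,

$$\liminf_n\,[K_n(y,x^*)-K_n(x,x^*)]\ge0 .$$

Call $P$ *density-free* if any two Borel sets $A,A'$ of positive probability contain points $x\in A$ and $y\in A'$ with $y$ sparser than $x$.

A distribution with a Lebesgue density $p$ is never density-free. To see this, let $c$ be a median of $p(X)$, and take $A$ and $A'$ to be the Lebesgue points in $\{0<p\le c\}$ and $\{p\ge c\}$. The following two families behave differently.

**(i) Random series.** Here $\mathcal M$ is a separable Banach space and $\mu$ is the law of an almost surely convergent series $x_0+\sum_{j\ge1}\xi_je_j$. The $\xi_j$ are independent with a common continuous density $g$ on $\mathbb R$. There are continuous linear functionals $f_j$ with $f_i(e_j)=\delta_{ij}$. Every Gaussian measure with infinite-dimensional support has this form (Bogachev 1998, Sect. 3.5), whatever the norm.

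**(ii) Token sources.** Here $\mathcal M=\mathcal S^{\mathbb N}$ for a finite alphabet $\mathcal S$, and $m(x,y)=2^{-i}$, where $i$ is the length of the longest common prefix. The measure $\mu$ is stationary, has entropy rate below $\log|\mathcal S|$, and gives each word $u$ a positive probability $\mu[u]$. For some $\kappa$ and all words $u,v$,

$$\kappa^{-1}\le\frac{\mu[uv]}{\mu[u]\,\mu[v]}\le\kappa .$$

Every stationary Markov chain of finite order with positive transition probabilities qualifies, except the uniform independent source.

### 3.4 Characterisation of the limiting AUC

The following results are proved in Appendix 1.

**Lemma 1** *Every local neighbour detector is faithful.*

**Lemma 2** *Let $\mu$ be of type (i) or (ii), and let $dP=p\,d\mu$. Suppose $P$-almost every point has a neighbourhood on which $p$ is bounded away from zero and infinity. Then $P$ has no atoms and is density-free.*

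**Theorem 1** *The distribution $P$ is density-free if and only if every faithful detector has $\mathrm{AUC}_n\to1/2$ for all $P_N,P_A$ satisfying (1).*

Together, these three statements give the main result.

**Theorem 2** *Let $P$ be as in Lemma 2. For all $P_N,P_A$ satisfying (1), every local neighbour detector has*
$$\lim_{n\to\infty}\mathrm{AUC}_n=\tfrac12 .$$

### 3.5 Gravity-defiant behaviour

Under Theorem 2, a detector that beats chance at any sample size has a finite optimal sample size, and its whole advantage disappears in the limit. The anomalies may be arbitrarily rare and arbitrarily far from the normal instances. The weight $p$ also allows well-separated clusters.

In plain language, a larger sample brings the neighbours closer, and closer neighbours make the score sensitive to more features of the test instance. Each new feature adds its own fluctuation. The evidence that the instance is anomalous does not keep pace, and is eventually outweighed.

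## 4 Analysis of factors which govern the decline

### 4.1 Signal with noise features

Let an instance be $(Z,W)\in\mathbb R^d\times\ell^2$, with the Euclidean distance. Following Ting et al., the signal $Z$ has a density $p$ that is bounded above and below by positive constants on a set $\mathcal X$, and is zero elsewhere. The set $\mathcal X$ is a finite union of bounded convex open sets.

The noise $W=(\sqrt{\sigma_j}\,\xi_j)_{j\ge1}$ is independent of $Z$. The $\xi_j$ are independent standard normal variables, $\sigma_j\ge0$ and $\sum\sigma_j<\infty$. The number of non-zero $\sigma_j$ may be finite. Test instances carry independent noise of the same law, and their signals $Z_N$ and $Z_A$ have arbitrary densities on $\mathcal X$.

We consider two detectors. The first is aNNE with a fixed number $t\ge1$ of disjoint subsamples of size $\psi$. The second is the average distance to the $k$ nearest of $n$ instances, with $k\to\infty$. For this detector we write $\psi=n/k$.

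For $\lambda>0$ put $a_j=\sigma_j/(\sigma_j+\lambda)$. Given $\psi>1$, define $\lambda$ by

$$2\log\psi=d\log(1+1/\lambda)+\sum_j\big[\log(1+\sigma_j/\lambda)-a_j(1-a_j)\big]. \tag{2}$$

The right side decreases strictly from $\infty$ to $0$, so the solution is unique. Let $p_\lambda$ be $p$ convolved with $N(0,\lambda I_d)$, and let $p_0=p$. The *effective dimension* and the *contrast* are

$$D=\sum_ja_j^2,\qquad \Delta(\lambda)=E\log p_\lambda(Z_N)-E\log p_\lambda(Z_A).$$

### 4.2 The rate of decline

The following results are proved in Appendix 2.

**Theorem 3** *Fix $p$ and the laws of $Z_N$ and $Z_A$. The function $\Delta$ is bounded. For either detector, along any sequence of noise variances and sample sizes with $D\to\infty$,*
$$\mathrm{AUC}=\frac12+\frac{\Delta(\lambda)+o(1)}{\sqrt{2\pi D}} .$$

**Corollary 1** *Fix noise variances with $\sigma_j\sim cj^{-\omega}$, where $c>0$ and $\omega>1$. As $\psi\to\infty$,*
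$$\mathrm{AUC}=\frac12+\big(\Delta(0)+o(1)\big)\sqrt{\frac{\omega+1}{4\pi\log\psi}} .$$

**Corollary 2** *Let there be $N$ noise features of variance $\sigma$, put $\tau^2=N\sigma^2$, and use aNNE.*

*(a) For fixed $\tau,\delta>0$ there are $\psi_1$ and $N_1$ such that $\mathrm{AUC}<\frac12+\delta$ whenever $\psi\ge\psi_1$ and $N\ge N_1$.*

*(b) If $\sigma\to0$, $\tau\to\infty$ and $\log\psi\sim3\tau^2/(4\lambda_0^2)$ for a fixed $\lambda_0>0$, then*
$$\tau\,(\mathrm{AUC}-\tfrac12)\to\lambda_0\Delta(\lambda_0)/\sqrt{2\pi}.$$

### 4.3 Three factors

**(a) Contamination.** The proportion $\alpha$ of normal instances affects the leading term only through $\Delta$. Suppose $p$ is a mixture of two classes with disjoint supports. Then $\Delta(0)$ equals $\log(\alpha/(1-\alpha))$, plus the differential entropy of $Z_A$, minus that of $Z_N$. Contamination therefore changes the constant in Corollary 1, but not the rate.

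**(b) Noise.** The amplitude $c$ does not appear in Corollary 1. Arbitrarily faint noise produces the same tail of the learning curve.

Nor does the optimal sample size have to grow with the number of features. In Corollary 2, the noise adds to each squared distance a common constant and a centred term of variance $8\tau^2$. Suppose noise-free 1NN has $\mathrm{AUC}>\frac12+\delta$ at some sample size. For small $\tau$ this remains true for every $N$. By part (a), the optimal sample size is then below $\psi_1$ for all $N\ge N_1$.

**(c) Sample size.** Increasing $\psi$ lowers $\lambda$, which resolves the geometry of the signal more finely. It also raises $D$. Corollary 2(b) shows the two effects in one curve. The function $\lambda\Delta(\lambda)$ tends to $0$ as $\lambda\to0$. Expanding the Gaussian kernel shows that, as $\lambda\to\infty$, it tends to

$$\tfrac12\big(E|Z_A-EZ|^2-E|Z_N-EZ|^2\big).$$

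Suppose the anomalies are sparse, meaning $\Delta(0)>0$, and lie between the normal clusters, so that this limit is not positive. Then the limiting learning curve has an interior maximum, which is the shape reported by Ting et al.

## 5 Does the result apply to other detectors?

### 5.1 Large ensembles

An ensemble reduces the variation due to the training sample. The fluctuation behind Theorem 2 belongs to the test instance, so averaging does not remove it. The theorem already allows $t=e^{o(\psi)}$.

If $E\,m(x,X)<\infty$, it also holds for the infinite ensemble

$$q(x)=\int_0^\infty(1-F_x(r))^\psi\,dr$$

as $\psi\to\infty$. The proof of Lemma 1 shows that this score is faithful too.

### 5.2 Arbitrary statistics of the neighbourhood

Some scores, such as LOF (Breunig et al. 2000), use neighbours of neighbours and are not monotone in the distances. To cover them, fix $t$ and $\ell$, and select $t$ subsamples of size $\psi$ as before.

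An *$\ell$-query detector* scores $x$ after $\ell$ successive queries. A query names a subsample and a base point, which is either $x$ or an instance returned earlier. It returns the member of that subsample nearest to the base point among those not yet returned, with ties broken by index. Each query, and the final score, may be any measurable function of $n$, the subsample indices, and the indices and displacements $X_i-x$ of the instances returned so far.

**Theorem 4** *Let $\mu$ be of type (i), and let $dP=p\,d\mu$ with $p$ continuous at $P$-almost every point. Under (1), every $\ell$-query detector with $\psi\to\infty$ has $\mathrm{AUC}_n\to1/2$.*

For fixed $k$, this covers LOF and any score based on angles or distance ratios among the $k$ nearest neighbours.

## 6 Discussion

### 6.1 Density estimation versus anomaly detection

The condition $k/n\to0$ is part of the classical prescription for consistent density estimation. On density-free data, the same condition guarantees that kNN fails as an anomaly detector. To retain a fixed advantage over chance, kNN must keep $k/n$ bounded away from zero, and a fixed-size aNNE must keep $\psi$ bounded. On these data, the proportional $k$ of Aggarwal and Sathe and the small subsamples of Ting et al. are therefore necessary.

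### 6.2 Limits of the analysis

Condition (1) cannot be dropped. For example, 1NN eventually detects anomalies that lie outside the support of a clean training distribution. Lemma 2 also does not cover mixtures of mutually singular sources, such as two different Markov chains.

The decline is slow. Each summand in (2) is at least $3a_j^2/2$, so $D\le\frac43\log\psi$. Our statements are asymptotic, and do not assert that the AUC falls at every step or is near $1/2$ at practical sample sizes. They do not cover iNNE or Isolation Forest.

## 7 Concluding remarks

For local neighbour detectors, there is a kind of domain complexity under which gravity-defiance always prevails. It occurs when every region of the data contains points sparser than some points of every other region, as happens for infinite-dimensional Gaussian data and for the token sources above. Any learning curve that rises above chance must then return to it. With Gaussian noise features, the rate of return is governed by the number of features that the sample is large enough to resolve.

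## Appendix 1: Proofs for Sects. 3 and 5

### Proof of Lemma 1

Let $y$ be sparser than $x$, and let $x^*\notin\{x,y\}$. Choose $r_0$ such that $F_y<F_x$ on $(0,r_0]$ and $B(x^*,r_0)$ meets neither $B(x,r_0)$ nor $B(y,r_0)$.

Truncate all distances at $r_0$. This leaves the three scores unchanged unless some subsample has fewer than $k$ members in one of the three balls. By Hoeffding's inequality, that event has probability at most $3te^{-c\psi}\to0$ for some $c>0$.

For a uniform variable $U$, define through the quantile functions

$$R_x=r_0\wedge F_x^{-1}(U),\qquad R_y=r_0\wedge F_y^{-1}(U),\qquad R^*=r_0\wedge F_{x^*}^{-1}(1-U).$$

Since $F_x(r_0)+F_{x^*}(r_0)\le1$, almost surely at most one of $R_x$ and $R^*$ is below $r_0$. A joint law with this property is determined by its marginals. Hence $(R_x,R^*)$ has the law of the truncated distances from a training instance to $x$ and $x^*$. The same holds for $(R_y,R^*)$ with $y$ in place of $x$.

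Use an independent $U$ for each training instance. Since $R_y\ge R_x$ and the score is monotone, $K_n(y,x^*)\ge K_n(x,x^*)-o(1)$.

For the infinite ensemble, put $c=F_x(r_0)$ and choose $r_1\in(0,r_0)$ with $F_x(r_1)\le c/2$. Then

$$q(y)-q(x)\ge(1-c/2)^{\psi-1}\int_0^{r_1}(F_x-F_y)\,dr-(1-c)^{\psi-1}E\,m(x,X),$$

which is positive for large $\psi$. □

### Proof of Lemma 2

There are no atoms in case (i), because $\xi_1$ has a density. There are none in case (ii), because there are at least two tokens and each has conditional probability bounded below.

Identify an instance with its sequence of coefficients or tokens. For a finite word $u$, let $\pi(u)=\prod g(u_i)$ in case (i) and $\pi(u)=\mu[u]$ in case (ii). For a set $G$ of sequences, put $G_u=\{\rho:u\rho\in G\}$.

Given a prefix, the law of the remaining sequence lies between $\mu/\kappa$ and $\kappa\mu$, with $\kappa=1$ in case (i). Lévy's zero–one law therefore gives the following.

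> (∗) If $\mu(G)>0$ and $\delta>0$, then for every sufficiently large length there is a word $u$ of that length with $\pi(u)>0$ and $\mu(G_u)>1-\delta$.

Let $A,A'$ have positive $P$-measure. After shrinking them, there is a constant $C_0$ such that $1/C_0\le p\le C_0$ near each of their points. By (∗), choose words $a,a'$ of equal length with $\mu(A_a)>1/2$ and $\mu(A'_{a'})>1/2$. Then $G=A_a\cap A'_{a'}$ has positive measure.

Let $U,U'$ be any sets of words of a common length $i$ that have positive measure under the $i$th marginal $\mu_i$. By (∗), choose a word $c$ with

$$1-\mu(G_c)<\min\{\mu_i(U),\mu_i(U')\}/(2\kappa).$$

Since $\mu_i\otimes\mu\le\kappa\mu$, Fubini's theorem gives $u\in U$ and $u'\in U'$ with $\mu(G_{cu})>1/2$ and $\mu(G_{cu'})>1/2$. Take $\rho$ in both sets. Then

$$x=acu\rho\in A,\qquad y=a'cu'\rho\in A'.$$

Write $\Pi=\pi(a')\pi(u')/(\pi(a)\pi(u))$. It remains to choose $U$ and $U'$.

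*Case (i).* The difference $y-x=\sum\delta_je_j$ is a finite sum. For Borel sets $V$ in a small neighbourhood of $x$,

$$\mu(V+y-x)=\int_V\prod_j\frac{g(\xi_j+\delta_j)}{g(\xi_j)}\,d\mu,\qquad \xi_j=f_j(\,\cdot-x_0). \tag{3}$$

The integrand is continuous at $x$ and equals $\Pi$ there. Thus $\limsup F_y/F_x\le C_0^2\Pi$.

The density $g$ takes every value in $(0,\sup g)$. Taking $i=1$ and short intervals $U,U'$, we can therefore bring $\Pi$ arbitrarily close to any prescribed positive number. In particular, we can make $C_0^2\Pi<1$.

*Case (ii).* Balls are cylinders. Splitting each word at its three junctions gives $\limsup F_y/F_x\le C_0^2\kappa^6\Pi$.

Let $U$ consist of a most probable word of length $i$, and $U'$ of a least probable one. If $H_i$ is the entropy of $\mu_i$, then $\mu[u']/\mu[u]\le|\mathcal S|^{-i}e^{H_i}\to0$. Hence $y$ is sparser than $x$ for large $i$. □

### Proof of Theorem 1

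Let $P$ be density-free and the detector faithful. Pass to a subsequence along which $\mathrm{AUC}_n$ converges, and put

$$R_n(x)=\int K_n(x,x^*)\,P_N(dx^*).$$

Then $\int R_n\,dP_A=\mathrm{AUC}_n$, and $\int R_n\,dP_N=1/2$ by symmetry.

By weak compactness in $L^2(P)$ and Mazur's lemma, there are convex combinations of $\{R_n:n\ge j\}$ that converge, as $j\to\infty$, to a function $R$ on a set $\Omega$ of full $P$-measure. By (1) and bounded convergence,

$$\int R\,dP_N=\tfrac12,\qquad\int R\,dP_A=\lim\mathrm{AUC}_n. \tag{4}$$

If $y$ is sparser than $x$, faithfulness and Fatou's lemma give $\liminf[R_n(y)-R_n(x)]\ge0$. Hence $R(y)\ge R(x)$ when both points are in $\Omega$.

Suppose $R$ is not almost surely constant. Then there are $c'<c$ and Borel sets $A,A'\subset\Omega$ of positive measure with $R>c$ on $A$ and $R<c'$ on $A'$. Some $y\in A'$ is sparser than some $x\in A$, which is a contradiction. So $R$ is constant, and (4) shows that every subsequential limit of the AUC is $1/2$.

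Conversely, suppose $A,A'$ have positive measure and no point of $A'$ is sparser than a point of $A$. As $P$ has no atoms, we may shrink them to be disjoint. Give score 1 to the points of $A$ and to all points sparser than one of them, and score 0 to the rest.

The set with score 1 is analytic, hence universally measurable. The score is faithful because the relation "sparser" is transitive. Its AUC is 1 for $P_A=P(\cdot\mid A)$ and $P_N=P(\cdot\mid A')$. □

### Proof of Theorem 4

Construct $R$ as above. Suppose it is not constant, and take $A,A',c,c'$ as above. Fix $\eta\in(0,1)$ with $4\ell\eta<c-c'$.

Shrink $A$ and $A'$ so that they consist of continuity points of $p$, and so that $p$ is positive and nearly constant in ratio on each. In the proof of Lemma 2, choose $\Pi$ to cancel the ratio of these two values. By (3), we obtain $x\in A$ and $y\in A'$ such that, near the origin, each of the measures $P(x+\cdot)$ and $P(y+\cdot)$ is at least $1-\eta$ times the other.

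Fix $x^*\notin\{x,y\}$ and a small $r>0$. The *$x$-view* of a training instance records whether it lies in $B(x,r)$, in $B(x^*,r)$ or in neither. In the first two cases it also records the displacement from the centre. Define the $y$-view in the same way, with $y$ in place of $x$.

For small $r$, the law of each view is at least $1-\eta$ times the law of the other. Couple the two views maximally, independently for each training index. Given all the $x$-views, any one index has different views with probability at most $\eta$. The same holds given all the $y$-views.

With probability tending to one, every subsample has $\ell$ members within $r'=2^{-\ell}r$ of each centre. By induction, the $i$th returned instance then lies within $(2^i-1)r'$ of its centre. So, up to an event of probability $o(1)$, we may answer the queries from the views alone.

Each of the two experiments returns at most $2\ell$ indices. With probability at least $1-4\ell\eta$, all of these have identical views in both. In that case the answer to a query in either experiment is also a candidate in the other, and by induction all the answers agree. Therefore

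$$\limsup_n|K_n(x,x^*)-K_n(y,x^*)|\le4\ell\eta .$$

It follows that $|R(x)-R(y)|\le4\ell\eta<c-c'$, a contradiction. Equation (4) completes the proof. □

## Appendix 2: Proofs for Sect. 4

Throughout, $D$ is large. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on the signal model and $t$.

Fix a test instance $x=(z,w)$ with $z\in\mathcal X$ and $w_j=\sqrt{\sigma_j}\,\xi_j$. Put $v_j=\xi_j^2/2$ and $s_j=\sigma_j/\lambda$. For a training instance $(Z,W)$, let

$$J=\frac{|z-Z|^2}{2\lambda},\qquad T=\frac{|w-W|^2}{2\lambda},\qquad h(y)=-\log\Pr(T\le y\mid w).$$

Gaussian measures are log-concave (Borell 1974), so the probability of a ball is log-concave and non-decreasing in its radius. It follows that $h$ is convex. It decreases strictly from $\infty$ to $0$ on $(0,\infty)$. It is continuously differentiable, since $T$ has an integrable characteristic function once three $\sigma_j$ are positive.

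A Gaussian integral gives

$$\Lambda(u):=-\log E[e^{-uT}\mid w]=\sum_j\Big[\tfrac12\log(1+us_j)+a_j(u)v_j\Big],\qquad a_j(u)=\frac{us_j}{1+us_j}. \tag{5}$$

Let $L=\log\psi-\frac d2\log(1+1/\lambda)$, and define $Y=Y(w)$ by $h(Y)=L$. Put

$$S=\sum a_j(v_j-\tfrac12),\qquad Q=\sum a_j^2(v_j-\tfrac12),\qquad\varepsilon=D^{-1/10},\qquad H=D^{5/6}.$$

Then $ES^2=D/2$ and $EQ^2\le D/2$. By (2) and (5), $\Lambda(1)-\Lambda'(1)=L+Q$.

Call $w$ *good* if $|Q|\le D^{4/5}$. By Chebyshev's inequality, this fails with probability at most $D^{-3/5}=o(D^{-1/2})$.

**Lemma 3** *For good $w$, we have $|h'+1|\le\varepsilon$ on $[Y-H,Y+H]$. Moreover $Y\ge D/4$, and*
$$Y=\Lambda(1)-L+O\big(\varepsilon(\sqrt D+|Q|)\big). \tag{6}$$

*Proof* For $u\in[\frac12,2]$ we have $a_j/2\le a_j(u)\le2a_j$. Hence

$$-u^2\Lambda''(u)=\sum a_j(u)^2\big[\tfrac12+2(1-a_j(u))v_j\big]\asymp D .$$

The function $\varphi_u(y)=u\,e^{\Lambda(u)-uy-h(y)}$ is a log-concave density. It is the law of $T$ tilted by $e^{-uT}$, convolved with an exponential law of rate $u$. Its mean is $\Lambda'(u)+1/u$ and its variance is $O(D)$.

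A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers 1951). So a mode $y_u$ of $\varphi_u$ satisfies

$$y_u=\Lambda'(u)+O(\sqrt D),\qquad h'(y_u)=-u .$$

Thus $y_{1+\varepsilon}$ and $y_{1-\varepsilon}$ lie on opposite sides of $y_1$, each at distance at least $cD^{9/10}$. Between them, $|h'+1|\le\varepsilon$ by convexity.

Chebyshev's inequality and the convolution form give $c/\sqrt D\le\varphi_1(y_1)\le1$. Consequently

$$y_1+h(y_1)=\Lambda(1)+O(\log D),\qquad h(y_1)=L+Q+O(\sqrt D).$$

The second identity gives $|Y-y_1|=O(\sqrt D+|Q|)=O(D^{4/5})$, which proves the slope bound. The function $y+h(y)$ has slope at most $\varepsilon$ in absolute value between $y_1$ and $Y$, so the first identity gives (6). Finally, $\Lambda'(1)\ge\frac12\sum a_j\ge D/2$ gives $Y\ge D/4$. □

Let $I\ge0$ be independent of $T$, given a good $w$. Since $\Pr(T+I\le y)=Ee^{-h(y-I)}$, Lemma 3 and convexity give

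$$E\big[e^{-(1+\varepsilon)I};\,I\le H/2\big]\ \le\ e^{h(y)}\Pr(T+I\le y)\ \le\ Ee^{-(1-\varepsilon)I} \tag{7}$$

for $|y-Y|\le H/2$. The upper bound holds for all $0<y\le Y+H/2$.

From now on, an asterisk marks the quantities of a second, independent test instance.

**Lemma 4** *For each fixed $b>0$,*
$$\sqrt{2\pi D}\,\Pr(0<Y^*-Y\le b)\to b .$$
*For all $b\ge1$, $\Pr(|Y-Y^*|\le b)\le Cb/\sqrt D$.*

*Proof* Let $0<b\le\sqrt D/4$ and $\eta=2b/D$. Replace $v_j$ by $\tilde v_j=(1+\eta a_j)v_j$.

By (5), this adds $\eta\sum a_jv_ja_j(u)$ to $\Lambda(u)$. That is the Laplace exponent of a compound Poisson variable $I$, whose jumps are exponential with mean $s_j$ and occur at rate $\eta a_jv_j$. So the replacement adds an independent copy of $I$ to $T$. The same representation shows that $Y$ increases strictly in $v_j$ when $\sigma_j>0$, so $Y$ has no atoms.

For good $w$ and $u=1\pm\varepsilon$, the added exponent is $\eta(D/2+Q)(1+O(\varepsilon))=b(1+O(\varepsilon))$. The restriction $I\le H/2$ in (7) costs at most $e^{-H/2}$. Hence $\tilde h=h+b+O(\varepsilon(1+b))$ within $H/2$ of $Y$, and

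$$\tilde Y=Y+b+O(\varepsilon(1+b)). \tag{8}$$

Let $\mathcal R$ be the density of the law of $\tilde v$ with respect to that of $v$. It exists because $\sum a_j^2<\infty$. Direct calculation gives

$$E\mathcal R^2=\prod(1-\eta^2a_j^2)^{-1/2},\qquad E[\mathcal RS]=\eta D/2 .$$

Therefore

$$E(\mathcal R-1-\eta S)^2=E\mathcal R^2-1-\eta^2D/2=O(\eta^4D^2),$$

and so

$$\Pr(\tilde Y>Y^*)=\tfrac12+\eta\,E[S\,\mathbf 1\{Y>Y^*\}]+O(b^2/D).$$

By (5) and (6), $Y-Y^*=S-S^*+o_P(\sqrt D)$. By Lyapunov's theorem, $S/\sqrt{D/2}$ converges in law to a standard normal variable. It is also bounded in $L^2$. For independent standard normal $\xi,\xi^*$ we have $E[\xi\mathbf 1\{\xi>\xi^*\}]=1/(2\sqrt\pi)$. It follows that

$$\Pr(\tilde Y>Y^*)=\frac12+\frac{b(1+o(1))}{\sqrt{2\pi D}}+O(b^2/D).$$

Combine this with (8), recalling that bad $w$ have probability $o(D^{-1/2})$. Using $b\pm\delta$ in place of $b$ and letting $\delta\to0$ proves the first claim. Using $2b$ proves the second when $b\le\sqrt D/8$, and it is trivial for larger $b$. □

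Put $G_x(y)=\Pr(T+J\le y\mid x)$ and

$$\beta(z)=-\log\big[(2\pi(1+\lambda))^{d/2}p_\lambda(z)\big].$$

Call a pair $(w,w^*)$ *good* if both members are good and $\sum a_j^2(\xi_j-\xi_j^*)^2\ge D$. This sum has mean $2D$ and variance at most $8D$, so bad pairs have probability $o(D^{-1/2})$.

**Lemma 5** *The function $\beta$ is bounded on $\mathcal X$, uniformly in $\lambda$. For good $w$,*
$$\log(\psi G_x(y))=y-Y-\beta(z)+O\big(\varepsilon(1+|y-Y|)\big)\quad\text{if }|y-Y|\le H/2,$$
$$\log(\psi G_x(y))\le(1-\varepsilon)(y-Y)+C\quad\text{if }y\le Y.$$
*If $T$ and $T^*$ refer to the same training instance, then for each fixed $b$, uniformly over good pairs,*
$$\Pr(T+J\le Y+b,\ T^*\le Y^*+b)=o(1/\psi).$$

*Proof* Contracting a convex piece of $\mathcal X$ towards $z$, and using the bounds on $p$, shows that $\Pr(|z-Z|\le r)\asymp\min(1,r^d)$. Hence

$$Ee^{-J/4}\asymp Ee^{-J}\asymp(1+1/\lambda)^{-d/2}=e^L/\psi .$$

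Also $\psi e^{-L}Ee^{-J}=e^{-\beta(z)}$, so $\beta$ is bounded.

With $I=J$, both outer terms in (7) differ from $Ee^{-J}$ by $O(\varepsilon Ee^{-J/4})$. The two estimates for $G_x$ now follow from Lemma 3 and the convexity of $h$.

Completing the square gives

$$-\log Ee^{-(T+T^*)/2}=\frac{\Lambda(1)+\Lambda^*(1)}2+\frac18\sum s_ja_j(\xi_j-\xi_j^*)^2 .$$

The last term is at least $D/8$, because $s_j\ge a_j$. By Markov's inequality and (6), the probability in the last claim is at most

$$e^{b+(Y+Y^*)/2}\,Ee^{-J/2}\,Ee^{-(T+T^*)/2}\le\psi^{-1}e^{-D/8+o(D)}.\qquad\square$$

### Proof of Theorem 3

Condition on a good pair and on the two signals. The estimates below are uniform in these.

*Step 1: sampling variation.* For each neighbour used in the score of $x$, let $y_i$ be its squared distance divided by $2\lambda$, and put $\gamma_i=\log(\psi G_x(y_i))$. A bar denotes the average over these neighbours. The function $G_x$ is continuous, so $G_x(T+J)$ is uniform.

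For aNNE, each $e^{\gamma_i}/\psi$ is the minimum of $\psi$ uniform variables. Thus $\Pr(|\gamma_i|>r)\le2e^{-r}$.

For kNN, $e^{\gamma_k}/\psi$ is the $k$th smallest of $n$ uniform variables. Markov's inequality, applied to this variable and to the binomial count below $e^{-r}/\psi$, gives $\Pr(|\gamma_k|>r)\le2e^{-r}$. Also $\gamma_k\to0$ in probability. The other $\gamma_i$, taken in random order, equal $\gamma_k$ minus independent standard exponential variables. Hence $\bar\gamma\to-1$ in probability.

In both cases, $\overline{\gamma^2}$ is bounded in probability and

$$\Pr\big(\max_i\gamma_i>r\big)+\Pr\big(\overline{|\gamma|}>r\big)\le Ce^{-cr}.$$

*Step 2: the score.* By Lemma 5, $|y_i-Y|\le C(1+|\gamma_i|)$ whenever $\gamma_i\le\sqrt D$. Whenever $|\gamma_i|\le\sqrt D$,

$$y_i=Y+\beta(z)+\gamma_i+O\big(\varepsilon(1+|\gamma_i|)\big).$$

Indices with $\gamma_i<-\sqrt D$ contribute an error of $O(\overline{\gamma^2}/\sqrt D)$ to the average.

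Put $V=q(x)^2/(2\lambda)$, which is the square of the average of the $\sqrt{y_i}$. Then $\bar y-V$ is the empirical variance of the $\sqrt{y_i}$. It is at most the average of

$$(\sqrt{y_i}-\sqrt Y)^2\le\min\{|y_i-Y|,\ (y_i-Y)^2/Y\}.$$

Since $Y\ge D/4$, we obtain

$$V=Y+\beta(z)+\bar\gamma+o_P(1),\qquad \Pr(|V-Y|>r)\le Ce^{-cr}+Ce^{-c\sqrt D}. \tag{9}$$

*Step 3: two test instances.* For one subsample of aNNE and fixed $r,r^*$, Lemma 5 gives

$$\Pr(\gamma>r,\ \gamma^*>r^*)=\Big(1-\frac{e^r+e^{r^*}+o(1)}{\psi}\Big)^\psi\to\exp(-e^r-e^{r^*}).$$

Here $\psi\to\infty$, because $D\le\frac43\log\psi$. Thus $\bar\gamma^*-\bar\gamma$ converges in law to a fixed symmetric integrable variable. For kNN it converges to zero. In either case, let $\Psi$ be the limiting distribution function.

Put $\zeta=Y-Y^*$ and $b=\beta(z)-\beta(z^*)$. By (9), for each $\delta>0$ and all large $D$,

$$\Psi(\zeta+b-\delta)-\delta\ \le\ K_n(x,x^*)\ \le\ \Psi(\zeta+b+\delta)+\delta,$$

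$$|K_n(x,x^*)-\mathbf 1\{\zeta>0\}|\le Ce^{-c|\zeta|}+Ce^{-c\sqrt D}.$$

*Step 4: integration.* Let $\nu$ be $\sqrt{2\pi D}$ times the law of $\zeta$. By Lemma 4, $\nu$ converges to Lebesgue measure on bounded intervals, and $\nu[-r,r]\le Cr$ for $r\ge1$.

Integrate $K_n-\mathbf 1\{\zeta>0\}$ over the noise of both test instances. Use the first bound of Step 3 for $|\zeta|\le r$ and the second for $|\zeta|>r$. Bad pairs contribute $o(D^{-1/2})$. Let $D\to\infty$, then $\delta\to0$, then $r\to\infty$. Since $\Pr(\zeta>0)=1/2$, this gives

$$\sqrt{2\pi D}\,\Big(E[K_n\mid z,z^*]-\tfrac12\Big)=\int_{\mathbb R}\big[\Psi(\zeta+b)-\mathbf 1\{\zeta>0\}\big]\,d\zeta+o(1)=b+o(1).$$

The error is uniform in $z$ and $z^*$, because $b$ is bounded and $\Psi$ is monotone. Finally, $E[\beta(Z_A)-\beta(Z_N)]=\Delta(\lambda)$, which is bounded by Lemma 5. □

### Proof of Corollary 1

As $\psi\to\infty$, we have $\lambda\to0$. Lebesgue's differentiation theorem and the boundedness of $\beta$ give $\Delta(\lambda)\to\Delta(0)$.

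Put $a(u)=1/(1+u^\omega)$ and $I_0=\int_0^\infty a(1-a)\,du$. Integration by parts gives

$$\int_0^\infty a\,du=\omega I_0,\qquad\int_0^\infty\log(1+u^{-\omega})\,du=\omega^2I_0 .$$

Comparing the sums with integrals, we obtain

$$D\sim(c/\lambda)^{1/\omega}(\omega-1)I_0,\qquad 2\log\psi\sim(c/\lambda)^{1/\omega}(\omega^2-1)I_0 .$$

Hence $D\sim2\log\psi/(\omega+1)$, and Theorem 3 applies. □

### Proof of Corollary 2

Here $D=Na^2$, where $a=\sigma/(\sigma+\lambda)$. As $a\to0$, the sum in (2) is $(\frac32+o(1))D$.

(a) Suppose the claim fails along a sequence with $N,\psi\to\infty$. By Theorem 3, $D$ is bounded, so $a\to0$. Then $\lambda=\tau(1-a)/\sqrt D$ is bounded away from zero. By (2), $\psi$ is bounded, which is a contradiction.

(b) For each fixed $\lambda$, the right side of (2) is asymptotic to $3\tau^2/(2\lambda^2)$. By monotonicity, the solution of (2) tends to $\lambda_0$. Thus $D\sim\tau^2/\lambda_0^2$, and the claim follows from Theorem 3 and the continuity of $\Delta$. □
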